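# Minimum Cover Traffic for General Demand

Claude

*Autonomous unpublished manuscript*

**Abstract**

A published serving total can be padded but cannot fall below the true demand. For a count, Valech showed that one $(\epsilon,\delta)$-private mechanism minimizes every upper tail of the padding at every input. We extend this theorem to integer demands on any finite connected input graph, for $\epsilon>0$ and $0<\delta<1$. We first characterize the demands that have such a mechanism at every privacy budget. For all demands, we then construct a mechanism whose every upper tail, at every input, is no larger than the optimal tail at some input within $s$ changes. Let $\Delta$ bound the sensitivity and let $N=\Delta\lceil1/\epsilon\rceil$. Up to an additive $O(1+1/\epsilon)$, we obtain $s=2\epsilon^{-1}\ln N$ in general and $s=\epsilon^{-1}(\ln N+\ln\ln(eN))$ for monotone demands on binary choices. Neither bound depends on $\delta$ or on the number of participants. Both are optimal in the worst case, up to the additive term, when $\delta\le(e^\epsilon-1)/(N\ln(eN))$.

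**CCS Concepts**

• Security and privacy → Privacy-preserving protocols.

**Keywords**

differential privacy, cover traffic, one-sided noise, stochastic dominance, instance optimality

## 1 Introduction

An audited stock account reveals how many items were served. A steward can hide an individual request by serving extra items to standby diners, but cannot undo a serving. Valech [15] solved this problem for an office in which each employee takes at most one extra doughnut and the demand is the number who accept. A single mechanism then minimizes every upper tail of the standby count at every input.

Demand need not be a count. Portions may differ between employees, or a team may be served once enough of its members ask. Noise scaled to the largest possible effect of one employee remains private. It can be wasteful at an input where no small group could change the demand by much.

We identify exactly the demands for which Valech's conclusion holds at every privacy budget. It fails already for two employees with unequal portions. We then measure the shortfall by a number of changed choices, which we call the lag, and give a mechanism whose lag stays bounded as $\delta$ tends to zero. For small $\delta$, lower bounds match its guarantee up to an additive $O(1+1/\epsilon)$, both for arbitrary demands and for monotone ones.

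## 2 Setting

### 2.1 Demand and cover

The inputs are the vertices of a finite connected graph $X$ with distance $d$. The main example is $\{0,1\}^K$, where an edge changes one employee's choice. A *demand* is a map $q:X\to\mathbb Z_{\ge0}$ that changes by at most an integer $\Delta\ge1$ across each edge. It is *monotone* if $X=\{0,1\}^K$ and $q$ is nondecreasing in each coordinate. Write $B=\max q$.

Throughout, $\epsilon>0$, $0<\delta<1$ and $r=e^\epsilon$. A mechanism with integer output $W$ is *private* if
$$\Pr(W\in E\mid x)\le r\Pr(W\in E\mid x')+\delta$$
for all events $E$ and adjacent $x,x'$. A *cover* is a private mechanism with $W\ge q(x)$ always. It makes $U=W-q(x)$ standby servings. A cover is *minimum* if it minimizes $\Pr(W>y\mid x)$ among covers for all $x$ and $y$ at once. Constants in $O(\cdot)$ are absolute.

### 2.2 The noise law for a count

We use the recurrence of [15]:
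$$T(v)=\min\{rv+\delta,\ (v+r-1+\delta)/r,\ 1\},\qquad G_{-1}=0,\qquad G_n=T(G_{n-1}).$$
Two facts are proved in [15, Section 3].

* **(F1)** If a private mechanism gives an event probability $v$ at one input, it gives that event probability at most $T(v)$ at any adjacent input.
* **(F2)** The sequence $G$ increases strictly until it reaches 1 at a finite index $L$. If $Z$ has CDF $G$, the laws of $Z$ and $Z+1$ satisfy the privacy inequality in both directions.

Put $\kappa=\delta/(r-1)$ and $\Lambda=\max\{0,\ln(1/\kappa)\}$. Iterating the privacy inequality gives
$$\Pr(W\in E\mid x)+\kappa\le r^{d(x,x')}\bigl(\Pr(W\in E\mid x')+\kappa\bigr).\tag{1}$$
Let $n_1$ be the first index with $G_n>1/4$, and $n_3$ the first with $G_n\ge3/4$. We will need
$$\epsilon L\ge2\Lambda-2\epsilon-2\ln2,\qquad 0\le n_3-n_1\le1+\epsilon^{-1}\ln9.\tag{2}$$
To see this, note that the recurrence gives
$$G_n+\kappa\le r(G_{n-1}+\kappa),\qquad 1-G_{n-1}+\kappa\le r(1-G_n+\kappa).$$
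Iterating from both ends to $n=\lfloor L/2\rfloor$ yields $1\le\kappa(r^{n+1}+r^{L-n})\le2\kappa r^{L/2+1}$. This proves the first estimate. When $G_n<1$, one of the two inequalities is an equality, so the ratio $(G_n+\kappa)/(1-G_n+\kappa)$ has grown by a factor of at least $r$. That ratio lies in $(1/3,3)$ for $n_1\le n<n_3$, which proves the second.

## 3 Demands with a Minimum Cover

### 3.1 The best total at one input

The *profile* of $x$ is the nondecreasing sequence
$$M_x(n)=\max\{q(z):d(x,z)\le n\},\qquad n\ge0.$$
It starts at $q(x)$ and is eventually equal to $B$.

**Lemma 1 (Benchmark).** *Every cover satisfies $\Pr(W>y\mid x)\ge\Pr(M_x(Z)>y)$ for all $x$ and $y$. For each single input $x$, some cover has the law of $M_x(Z)$ at $x$.*

*Proof.* The inequality is trivial for $y\ge B$. Otherwise let $n$ be the distance from $x$ to the nearest input with demand above $y$. The event $W\le y$ is impossible there. By (F1),
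$$\Pr(W\le y\mid x)\le G_{n-1}=\Pr(Z<n)=\Pr(M_x(Z)\le y).$$
For the second claim, output $M_x(d(x,z)+Z)$ on input $z$. This is at least $q(z)$, and it is private by (F2). ∎

A minimum cover therefore exists exactly when $x\mapsto M_x(Z)$ is private.

### 3.2 An exact criterion

Let $a_x(y)$ count the entries of $M_x$ below $y$, and let $c_x(y)$ count those equal to $y$. In particular $c_x(B)=\infty$. A *promotion* of $M_x$ replaces its first entry by an integer $y\in[q(x),B]$ satisfying
$$c_x(y)\ge a_x(y)-1,$$
and sorts the result. The choice $y=q(x)$ changes nothing. The choice $y=B$ deletes the first entry.

**Theorem 1 (Existence of a minimum cover).** *A demand has a minimum cover for every $\epsilon>0$ and $0<\delta<1$ if and only if, on every edge, one of the two profiles is a promotion of the other. The minimum cover is then $W=M_x(Z)$.*

*Proof.* Let $P_x$ be the law of $M_x(Z)$. Privacy means that $\sum_y[P_x(y)-rP_{x'}(y)]_+\le\delta$ for every ordered adjacent pair.

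*Necessity.* Fix $r>1$. Take $\delta$ small enough that the first branch of $T$ governs up to the diameter of $X$. For $y<B$, writing $a=a_x(y)$ and $c=c_x(y)$,
$$P_x(y)=\delta(r^a+\dots+r^{a+c-1}).$$
Restrict the privacy sum to $y<B$ and divide by $\delta$. The resulting inequality does not involve $\delta$ and holds for every $r>1$. Letting $r\downarrow1$ gives $\sum_{y<B}[c_x(y)-c_{x'}(y)]_+\le1$, and likewise with $x,x'$ exchanged.

Suppose the profiles differ, and let $y_1$ be the least value with unequal multiplicities. Name the inputs so that $c_x(y_1)=c_{x'}(y_1)+1$. Then $P_x(y_1)-rP_{x'}(y_1)=\delta r^{a_x(y_1)}$. Hence $a_x(y_1)=0$ and $y_1=q(x)$.

If no other multiplicity differs, we have the promotion to $B$. Otherwise exactly one other value $y<B$ differs, and $c_{x'}(y)=c_x(y)+1$. With $a=a_x(y)$ and $c=c_x(y)$,
$$P_{x'}(y)-rP_x(y)=\delta(r^{a-1}+r^a-r^{a+c}).$$
The bracket equals 1 at $r=1$ and is at most 1 for $r>1$. Its derivative at 1 is $a-1-c$, so $c\ge a-1$.

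*Sufficiency.* Let $M_{x'}$ be the promotion of $M_x$ to $y$, with $a,c$ as above. We may assume $y>q(x)$, so $a\ge1$. Then
$$M_{x'}(n)=\begin{cases}M_x(n+1),&n<a-1,\\ y,&a-1\le n<a+c,\\ M_x(n),&n\ge a+c.\end{cases}$$
If $a+c>L$, the laws $P_x,P_{x'}$ are the images of $Z,Z+1$ under $n\mapsto\min\{M_x(n),y\}$, and (F2) applies.

Suppose $a+c\le L$, and put $p_n=\Pr(Z=n)$. We have $p_0=\delta$. For $1\le n<L$, the ratio $p_n/p_{n-1}$ is a secant slope of $T$ below its cap, so it lies in $[1/r,r]$. Values above $y$ have equal mass under both laws.

In the sum for $P_x-rP_{x'}$, the values below $y$ contribute at most $\delta$ by (F2), and $y$ contributes nothing. In the reverse sum, the values below $y$ contribute nothing, since $p_{n-1}\le rp_n$ for $1\le n<a$. The difference at $y$ is
$$p_{a-1}-(r-1)(p_a+\dots+p_{a+c-1})\le p_{a-1}r^{-c}\le\delta r^{a-1-c}\le\delta.\qquad∎$$

### 3.3 Equal and unequal portions

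For a count, $M_x(n)=\min\{q(x)+n,B\}$. Adjacent profiles are equal or differ by deletion of the first entry, so Theorem 1 recovers Valech's theorem for $\epsilon,\delta>0$. The same formula holds for every matroid rank function, such as the number of disjoint teams that contain an accepting member.

Table 1 shows a demand with no minimum cover. The event $\{0,2\}$ has benchmark probability $3\delta$ at input $00$ and zero at the adjacent input $10$. Every weighted count with two different positive weights fails the criterion in the same way, at inputs where all other employees accept.

Table 1: Benchmark laws for $q=x_1+2x_2$ at $r=2$ and $\delta\le1/4$.

| Input | Profile | $W=0$ | $W=1$ | $W=2$ | $W=3$ |
|---|---|---|---|---|---|
| 00 | 0, 2, 3, … | $\delta$ | 0 | $2\delta$ | $1-3\delta$ |
| 10 | 1, 3, … | 0 | $\delta$ | 0 | $1-\delta$ |
| 01 | 2, 3, … | 0 | 0 | $\delta$ | $1-\delta$ |
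| 11 | 3, … | 0 | 0 | 0 | 1 |

## 4 Minimum Lag

A cover has *lag* $s\in\mathbb Z_{\ge0}$ if
$$\Pr\bigl(W\le M_x(n+s)\mid x\bigr)\ge G_n\qquad\text{for all }x\text{ and }n\ge0.\tag{3}$$
Equivalently, $W$ is stochastically at most $M_x(Z+s)$. Since $M_x(n+s)=\max_{d(x,z)\le s}M_z(n)$, Lemma 1 gives a third form:
$$\Pr(W>y\mid x)\le\max_{d(x,z)\le s}\ \min_{\text{covers }W'}\Pr(W'>y\mid z)\qquad\text{for all }x,y.$$
A cover has lag zero exactly when it is minimum.

Let $s_{\rm all}$ be the least $s$ such that every demand of sensitivity at most $\Delta$ has a cover with lag $s$. Define $s_{\rm mon}$ in the same way for monotone demands. The number of employees is unrestricted in both definitions.

**Theorem 2 (Minimum lag).** *Let $N=\Delta\lceil1/\epsilon\rceil$. For all $\epsilon>0$ and $0<\delta<1$,*
$$\epsilon s_{\rm all}\le2\ln N+O(1+\epsilon),\qquad \epsilon s_{\rm mon}\le\ln N+\ln\ln(eN)+O(1+\epsilon).$$
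*If $\delta\le(r-1)/(N\ln(eN))$, then also*
$$\epsilon s_{\rm all}\ge2\ln N-O(1+\epsilon),\qquad \epsilon s_{\rm mon}\ge\ln N+\ln\ln(eN)-O(1+\epsilon).$$
*The lower bounds hold on binary choices, even if (3) is required only at $n=n_3$.*

Section 4.1 proves the lower bounds. Sections 4.2 to 4.4 construct the mechanism.

### 4.1 A bound from competing teams

Suppose every demand in the class has a cover satisfying (3) at $n=n_3$. Put $h=\lceil1/\epsilon\rceil$ and $c=n_3-n_1+h+1$. By (2), $\epsilon c=O(1+\epsilon)$. Identify an input with its set of accepting employees.

We will construct a demand, an input $x_0$, and inputs $x_1,\dots,x_Q$ at distance $p$ from $x_0$, such that
$$M_{x_y}(n_1)\ge y,\qquad M_{x_y}(n_3+s)\le y\qquad(1\le y\le Q).\tag{4}$$
At $x_y$, Lemma 1 gives $\Pr(W<y)\le G_{n_1-1}\le1/4$, and (3) gives $\Pr(W>y)\le1/4$. Thus $\Pr(W=y\mid x_y)\ge1/2$. Some $y$ has probability at most $1/Q$ at $x_0$. By (1),
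$$r^p\ge\tfrac14\min\{Q,1/\kappa\}.\tag{5}$$
The assumption on $\delta$ says that $1/\kappa\ge N\ln(eN)$.

*Arbitrary demand.* Take $Q=N$ and $p=\lceil(s+c)/2\rceil$. Form disjoint teams $A_1,\dots,A_N$ of size $n_1+p$, and set
$$q(x)=\max_y\,[\,y-\Delta\,d(x,A_y)\,]_+.$$
This demand has sensitivity at most $\Delta$. Let $x_0$ be empty, and let $x_y$ consist of $p$ members of $A_y$. Then $d(x_y,A_y)=n_1$, which gives the first part of (4). Any input within $n_3+s$ of $x_y$ is at distance at least $n_1+2p-n_3-s\ge h$ from every other team. The terms for those teams vanish because $\Delta h=N$. This gives the second part. Now (5) yields $\epsilon s\ge2\ln N-O(1+\epsilon)$.

*Monotone demand.* Take $p=s+c$ and $Q=\Delta p$, and write $j_y=\lceil y/\Delta\rceil$. For $1\le y\le Q$, form disjoint teams $A_y$ of size $n_1+j_y$ and $D_y$ of size $p-j_y$. Set
$$F_y=A_y\cup D_1\cup\dots\cup D_{y-1},\qquad q(x)=\max_y\,[\,y-\Delta\,|F_y\setminus x|\,]_+.$$
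This demand is monotone and has sensitivity at most $\Delta$. Let $x_0$ be the union of the teams $D_y$. Obtain $x_y$ by removing $D_y$ and adding $j_y$ members of $A_y$. This takes $p$ changes.

Adding $n_1$ further members completes $F_y$, which gives the first part of (4). For $y'>y$ we have $|F_{y'}\setminus x_y|=n_1+j_{y'}+p-j_y$. After $n_3+s$ changes, at least $j_{y'}-j_y+1$ of these employees are still missing. The term for $y'$ is then at most $\Delta(j_y-1)<y$. Terms with $y'\le y$ never exceed $y$. This gives the second part.

Since $p\ge h$, we have $Q\ge N$ and $\epsilon p\ge1$. By (5), $\epsilon p\ge\max\{1,\ln(N/4)\}\ge\frac14\ln(eN)$. As $\Delta/\epsilon\ge N/(1+\epsilon)$, it follows that
$$Q=\Delta p\ge\frac{N\ln(eN)}{4(1+\epsilon)}.$$
A second use of (5) gives $\epsilon s\ge\ln N+\ln\ln(eN)-O(1+\epsilon)$.

### 4.2 A stable target

The steward first computes a deterministic target. We choose it so that nearby inputs produce few distinct targets.

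A *family of speed $N$* assigns a nondecreasing function $f_x:\mathbb R\to\mathbb Z$ to each vertex of a finite connected graph, with
$$f_{x'}(t)\le f_x\bigl(t+\epsilon\,d(x,x')\bigr),\qquad f_x(t+1)\le f_x(t)+N$$
for all $x,x',t$. The family is *ordered* if adjacent functions are pointwise comparable. For $t\ge0$ put $I_x(t)=[f_x(-t),f_x(t)]$. Then $I_{x'}(t)\subseteq I_x(t+\epsilon\,d(x,x'))$.

Given a map $\sigma$ from vertices to integers, call its values *targets*. For a target $y$, set
$$\rho_y(x)=\epsilon\min\{d(x,x'):\sigma(x')=y\}.$$
Sums over $y$ in this subsection and the next range over targets.

**Lemma 2 (Few nearby targets).** *There is an absolute constant $C\ge1$ with the following property. Given a family of speed $N$ and $b\ge0$, let $m=\lceil\log_2N\rceil$ and $k=b+m\ln2$. If the family is ordered, one may instead take $k=b+\frac12\ln((m+1)2^m)$. Then some map with $\sigma(x)\in I_x(k)$ satisfies, for all $x$ and $t\ge0$,*
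$$\sum_{y:\,\rho_y(x)>b}e^{-\rho_y(x)}\le C(b+1)e^{-b},\qquad\sum_{y\notin I_x(k+t)}e^{-\rho_y(x)}\le Ce^{-t}.\tag{6}$$

*Proof.* Put $\gamma=(\ln2)/4$ and $\tau_\ell=k-\gamma\ell$ for $0\le\ell\le m$. In both cases $\tau_m\ge b+\gamma m$ and $e^{-2k}\le2^{-m}$.

Let $\ell(x)$ be the largest $\ell\le m$ for which $I_x(\tau_\ell)$ contains a multiple of $2^\ell$. The value $\ell=0$ always qualifies. Let $\sigma(x)$ be such a multiple nearest to $f_x(0)$. Then $|\sigma(x)-f_x(0)|<2^{\ell(x)}$.

If $i=\lceil\epsilon\,d(x,x')/\gamma\rceil$ and $i\le\ell$, then $I_{x'}(\tau_\ell)\subseteq I_x(\tau_{\ell-i})$. Therefore
$$|\ell(x)-\ell(x')|\le\lceil\epsilon\,d(x,x')/\gamma\rceil.\tag{7}$$

*Location of a target.* Fix $x$ and abbreviate $\rho_y=\rho_y(x)$. For each target $y$, fix a nearest input $x'$ with $\sigma(x')=y$. Call $\ell=\ell(x')$ the *level* of $y$, and call $e^{-\rho_y}$ its *weight*. For all real $v$,
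$$f_x(v-t_-)\le f_{x'}(v)\le f_x(v+t_+)$$
holds with $t_+=t_-=\rho_y$. In an ordered family it holds with some $t_\pm\ge0$ satisfying $t_++t_-=\rho_y$. To obtain these, count the increasing and decreasing steps of a shortest path separately.

Put $\mu_\ell=\tau_{\ell+1}$ for $\ell<m$, and $\mu_m=0$. We claim that
$$f_x(\mu_\ell-t_-)-2^{\ell+1}<y<f_x(t_+-\mu_\ell)+2^{\ell+1}.\tag{8}$$
For $\ell=m$ this follows from $|y-f_{x'}(0)|<2^m$. For $\ell<m$, maximality of $\ell$ places $I_{x'}(\mu_\ell)$ strictly between consecutive multiples of $2^{\ell+1}$. The target $y$ lies in the closed interval between these multiples. Hence
$$f_{x'}(\mu_\ell)-2^{\ell+1}<y<f_{x'}(-\mu_\ell)+2^{\ell+1},$$
which implies (8).

Let $v\ge0$ and let $n\ge0$ be an integer. Suppose a level-$\ell$ target lies at distance at least $2^{\ell+1}+n2^m$ from $I_x(v)$. By the speed bound, it is at distance at least $2^{\ell+1}$ from $I_x(v+n)$. Then (8) forces $\rho_y>\mu_\ell+v+n$. Each block of $2^m$ integers holds $2^{m-\ell}$ multiples of $2^\ell$. Summing over blocks on both sides gives
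$$\sum_{\substack{y\text{ of level }\ell\\ \operatorname{dist}(y,I_x(v))\ge2^{\ell+1}}}e^{-\rho_y}\le4\cdot2^{m-\ell}e^{-\mu_\ell-v}.\tag{9}$$

*The first sum.* Call a target *remote* if its level $\ell$ is below $m$ and $|y-f_x(0)|\ge2^{\ell+1}$.

For every $t\ge0$, only $O(t+1)$ targets that are not remote have $\rho_y\le t$. At level $m$ this follows from (8) and the speed bound. Each lower level has at most four targets that are not remote, and (7) allows only $O(t+1)$ levels. Summing over unit ranges of $\rho_y$, these targets contribute $O((b+1)e^{-b})$ to the first sum in (6).

It remains to show that remote targets have total weight $O(e^{-b})$. For $k=b+m\ln2$, inequality (9) with $v=0$ bounds this weight by
$$4e^{-b}\sum_{\ell\ge0}2^{-\ell+(\ell+1)/4}=O(e^{-b}).$$

Now take an ordered family and the second value of $k$. Fix $\ell<m$ and write $\mu=\mu_\ell>0$. A remote target of level $\ell$ has $\rho_y>\mu$, so $\lambda_y=[2\mu-\rho_y]_+$ lies in $[0,\mu]$. When $\lambda_y>0$, the interval $[t_+-\mu,\ \mu-t_-]$ has length $\lambda_y$ and lies in $[-\mu,\mu]$. By (8), every $v$ in this interval satisfies $|f_x(v)-y|<2^{\ell+1}$. A given $v$ does so for at most four multiples of $2^\ell$. Thus $\sum_y\lambda_y\le8\mu$ at this level. Convexity of the exponential gives
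$$e^{-\rho_y}\le e^{-2\mu+\lambda_y}\le e^{-2\mu}+(\lambda_y/\mu)e^{-\mu}.$$
Use this bound for the $O(2^{m-\ell}(\mu+1))$ remote targets at distance below $2^{\ell+1}$ from $I_x(\mu)$. Use (9) with $v=\mu$ for the others. The remote weight at level $\ell$ is then
$$O\bigl(2^{m-\ell}(\mu_\ell+1)e^{-2\mu_\ell}+e^{-\mu_\ell}\bigr).$$
Since $\mu_\ell+1\le k+1\le(b+1)(m+1)$, the first term is at most $(b+1)e^{-2b}2^{(1-\ell)/2}$. The second terms form a geometric sequence of ratio $e^\gamma$ whose largest member is at most $e^{-b}$. The total over $\ell$ is $O(e^{-b})$.

*The second sum.* Apply (9) with $v=k+t$. Level $m$ contributes at most $4e^{-t}$. For $\ell<m$, the inequalities $k\ge\mu_\ell$ and $e^{-2k}\le2^{-m}$ bound the contribution by $4\cdot2^{(1-\ell)/2}e^{-t}$.

This leaves at most four targets of each level outside $I_x(k+t)$. Such a target lies in $I_{x'}(\tau_\ell)\subseteq I_x(\tau_\ell+\rho_y)$, so $\rho_y>t+\gamma\ell$. All these contributions sum to $O(e^{-t})$. ∎

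### 4.3 A private choice of target

Normalizing the weights $e^{-\rho_y}$ directly could double the privacy loss. We give nearby targets a gentler slope, which leaves room for the normalizing constant to change. Distant targets keep the full slope and are faded to zero.

**Lemma 3 (Private output in an interval).** *One can choose $b=O(1+\epsilon)$ and $R=\Lambda+O(1+\epsilon)$, depending only on $\epsilon$ and $\delta$, so that every family of speed $N$ has a private mechanism whose output always lies in $I_x(k+R)$. Here $k$ is as in Lemma 2.*

*Proof.* Choose $b=O(1+\epsilon)$ with $C(b+1)e^{-b/4}\le1/(7r)$. Set $R=\Lambda+b+1+\epsilon+\ln C$ and $\eta=\min\{\epsilon,1\}$. Take $\sigma$ from Lemma 2, and put
$$u_y(x)=\inf\{t\ge0:y\in I_x(k+t)\}.$$
Then $u_y\le\rho_y$, and both functions change by at most $\epsilon$ across an edge. Define
$$g_x(y)=\min\{1,[R-u_y(x)]_+\},\qquad w_x(y)=\min\bigl\{e^{-\rho_y(x)/4-\theta_x},\ e^{3b/4-\rho_y(x)}\bigr\}.$$
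The mechanism outputs $y$ with probability $\pi_x(y)=g_x(y)w_x(y)$, where $\theta_x\ge0$ is chosen to make the total one. Such a value exists. The total is continuous in $\theta_x$ and tends to zero, and at $\theta_x=0$ the target $\sigma(x)$ alone contributes one. Every possible output has $u_y(x)<R$, so it lies in $I_x(k+R)$.

Let $x,x'$ be adjacent. We claim that $|\theta_x-\theta_{x'}|\le3\epsilon/4$. Suppose instead that $\theta_{x'}>\theta_x+3\epsilon/4$.

Consider first the targets with $\rho_y(x)>b$. By (6) and the choice of $b$, their values $w_x(y)$ sum to at most $1/(7r)$. We have $w_{x'}\le rw_x$, $g_{x'}\le g_x+\eta$ and $r-1\le r\eta$. Hence $\pi_{x'}(y)-\pi_x(y)\le2r\eta\,w_x(y)$. Together these targets gain probability at most $2\eta/7$.

The remaining targets have total probability at least $6/7$ at $x$. For each of them, $g_x(y)=1$ and the first branch defines $w_x(y)$. Thus $\pi_{x'}(y)<e^{-\epsilon/2}\pi_x(y)$. Since $1-e^{-\epsilon/2}\ge\eta/3$, they lose more than $2\eta/7$ in total. Both laws have total mass one, so this is a contradiction. The claim follows by symmetry.

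Each branch of $w_x(y)$ therefore changes by a factor of at most $r$ across an edge. Consequently
$$\pi_x(y)-r\pi_{x'}(y)\le\bigl(g_x(y)-g_{x'}(y)\bigr)w_x(y).$$
The bracket is at most $\eta$. It is positive only if $u_y(x')>R-1$, in which case $y\notin I_x(k+R-1-\epsilon)$. The second estimate in (6) gives
$$\sum_y[\pi_x(y)-r\pi_{x'}(y)]_+\le\eta\,Ce^{3b/4+1+\epsilon-R}\le\eta e^{-\Lambda}\le(r-1)\kappa=\delta.\qquad∎$$

### 4.4 From the largest total to every tail

Lemma 3 controls only the support. We control all tails by applying it to the profiles together with their delayed copies.

Extend each profile by $M_x(n)=q(x)+n\Delta$ for $n<0$. For all integers $n$ and adjacent $x,x'$,
$$M_{x'}(n)\le M_x(n+1)\le M_x(n)+\Delta.$$
On the Cartesian product of $X$ with the path $0,1,\dots,L$, define
$$f_{(x,i)}(t)=M_x\bigl(\lfloor(k+R+t)/\epsilon\rfloor-i\bigr).$$
This is a family of speed $N$. If $q$ is monotone, one more acceptance cannot lower any entry of the profile. Increasing $i$ cannot raise the function. The family is then ordered, and we use the second value of $k$.

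Put $S=\lfloor2(k+R)/\epsilon\rfloor$. Lemma 3 gives a private mechanism whose output at $(x,i)$ lies in $[M_x(-i),M_x(S-i)]$. On input $x$, let $W$ be its output at $(x,0)$. Then $q(x)\le W\le M_x(S)$, so $W$ is a cover.

We show that it has lag $s=\max\{0,S-L+1\}$. For $n\ge L$, the event in (3) is certain. For $0\le n<L$, take $i=L-1-n$ and let $v=\Pr(W\le M_x(n+s)\mid x)$. The same event is certain at $(x,i)$, because $S-i\le n+s$. By (F1),
$$T^i(v)\ge1>G_{L-1}=T^i(G_n).$$
Since $T$ is nondecreasing, $v>G_n$. This proves (3).

Finally, (2) gives $2R-\epsilon L\le O(1+\epsilon)$, so the terms involving $\delta$ cancel and
$$\epsilon s\le2k+O(1+\epsilon).$$
The two values of $k$ give the two upper bounds. This completes the proof of Theorem 2. ∎

### 4.5 Reserve and roster

The mechanism has $W\le B$. It needs no reserve beyond what is required to meet every possible demand. At input $x$, Lemma 1 shows that every cover calls on at least $M_x(L)-q(x)$ standby diners with positive probability. Ours never calls on more than $M_x(L+s)-q(x)$.

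For every nondecreasing loss $\phi$, the same mechanism satisfies
$$\mathbb E[\phi(U)\mid x]\le\mathbb E\,\phi\bigl(M_x(Z+s)-q(x)\bigr).$$
The best cover designed for that one input attains the right side with $s=0$.

## 5 Related Work and Scope

Valech [15] is the closest earlier work and supplies the model and facts (F1) and (F2). Nonnegative additive noise is also studied by Case et al. [5] and Xiao et al. [16]. Feldman, McMillan, and Talwar use it to mask batch sizes [11]. The recurrence $G$ appears in optimal partition selection [7], and D'Oliveira, Médard, and Sadeghi propagate bounds on binary events through general input graphs [8]. Lemma 1 applies that idea to each threshold. Brenner and Nissim show that universally optimal mechanisms under pure privacy fail to exist for sums and histograms [3]. Theorem 1 answers the corresponding existence question for one-sided totals, when all budgets are considered together.

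Scoring an output by its distance from the input is the inverse sensitivity method [1, 9], an instance of the exponential mechanism [14]. The shifted inverse mechanism [10] and its extension by Linder et al. [13] return, with high probability, a value within the range of the function on a deletion neighborhood. Their optimality statements for the radius hold up to constant or larger factors. Our radius is $L+s$, and $L$ grows like $\epsilon^{-1}\ln(1/\delta)$. A constant-factor estimate of this radius would neither bound the lag independently of $\delta$ nor determine its value.

The task in Lemma 3 is a form of the generalized interior point problem [4], which [13] also uses. Dyadic scales are a standard tool for such problems [2, 6], and inequality (5) is a packing argument [12]. Our additions are the thresholds that vary with scale, their analysis for ordered families, the two-slope normalization, and the use of delayed profiles.

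Theorem 1 does not classify demands at one fixed budget. Theorem 2 is a worst-case statement, and particular demands can have smaller lag. We do not determine the optimal lag when $\delta$ exceeds the stated bound. The iterated-logarithm results of [6] suggest a different dependence on $\Delta$ when it is very large. The additive constants are not optimized. The mechanism uses distances in the full input graph, and we make no claim of efficient computation. All results concern a single published total.

## 6 Conclusion

A demand has a minimum cover at every privacy budget exactly when adjacent profiles differ by a promotion. Every demand has one cover that matches all optimal tails after a bounded lag. For small $\delta$, the worst-case lag is $2\epsilon^{-1}\ln N$ in general and $\epsilon^{-1}(\ln N+\ln\ln(eN))$ for monotone demand, up to $O(1+1/\epsilon)$. Tightening $\delta$ further raises the benchmark but leaves these values unchanged.
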